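# How Much Instability Undoes the Short-Side Advantage: Blocking Pairs for Unequally Numbered Men and Women

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n$ women and $n+k$ men have independent random wish lists, every stable matching strongly favours the women, even for $k=1$. This article asks how many blocking pairs a matchmaker must tolerate to marry all the women and give the husbands average rank at most $r$. For $1\le k\ll n$, we find the minimum to leading order in two regimes. If $k\ll r$ and $\ln n\ll r\le n/\ln(n/k)$, it is governed by a Poisson rate function and is attained by an interrupted Gale–Shapley algorithm. If $r\ll k$ and $\ln^2n\le r\le n/\ln^2n$, it is asymptotic to $\gamma^2kn/(4r)$, where $\gamma\approx1.617$ is the ground-state constant of bipartite matching. Consequently, making the husbands as well off as the wives takes $(1+o(1))k\sqrt n$ blocking pairs for $k\ll\sqrt n$, and $(\gamma/2+o(1))k\sqrt n$ for $\sqrt n\ll k\ll n$.

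## 1. Introduction

The Stable Marriage Problem asks for a matching of men and women with no *blocking pair*, that is, no man and woman who would both rather be together. Gale and Shapley [1] showed that such a matching always exists. For $n$ men and $n$ women with random wish lists, the stable matchings offer a wide choice. The men's average rank runs from $\ln n$ to $n/\ln n$, while the product of the two sides' average ranks stays close to $n$ [2, 3]. Statistical physicists call these ranks energies. They have also studied the matching of least total energy, which is not stable and has energy about $1.617\sqrt n$ per couple [4, 5].

The choice disappears when the sides are unequal. Dzierzawa and Oméro [6] saw in simulations that one extra man reverses the advantage of the proposing side. Shi, Kong, Chen, Yuan and Wu [7] gave a mean-field description for all population sizes. Ashlagi, Kanoria and Leshno [8] and Pittel [9] proved that, with $k=o(n)$ extra men, the husbands' average rank is asymptotic to $n/\ln(n/k)$ in every stable matching. Later work shows how this changes with short lists [10] or correlated preferences [11], and how one strategic woman produces a similar effect in a balanced market [12].

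A separate literature measures the instability of a matching by its number of blocking pairs [13]. Stopping the Gale–Shapley algorithm early leaves few of them when lists are short [14], and accepting a few can enlarge a matching [15]. Closest to our subject, Ashlagi, Braverman and Zhao [16] proved that ranks are approximately exponentially distributed in stable and nearly stable matchings of random markets, including slightly unbalanced ones. Their result describes the shape of the distribution and leaves open which side is favoured.

Shi et al. address their findings to matchmakers who face a scarce side. Such a matchmaker may be willing to give up some stability to help the abundant side. How much must be given up? Does the effect of one extra man survive a few blocking pairs? What does equal treatment of the two sides cost? To our knowledge these questions have not been studied. We answer them below, with sharp constants, in the ranges stated in the abstract.

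## 2. Method

There are $n$ women and $n+k$ men, with $1\le k=o(n)$ throughout. We write $f\ll g$ for $f=o(g)$, and "whp" for "with probability tending to one". For random quantities, $o(1)$ denotes convergence to zero in probability.

Each pair $(m,w)$ has a cost $x_{mw}$ for the woman and a cost $y_{mw}$ for the man. All costs are independent and uniform on $[0,1]$, and everyone prefers lower costs. This generates independent uniform wish lists. Everyone prefers any partner to being single.

A *matching* $\mu$ marries all $n$ women, so there are $n!\binom{n+k}{k}=n!\,e^{o(n)}$ matchings. Let $b(\mu)$ be its number of blocking pairs. A blocking pair is *internal* if its man is married. The *energy* of a married person is the rank of the partner. Let $R(\mu)$ and $R'(\mu)$ be the average energies of the husbands and of the wives. We study

$$B(r)=\min\{b(\mu):R(\mu)\le r\},\qquad B_{=}=\min\{b(\mu):R(\mu)\le R'(\mu)\}.$$

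Write $x_w$ and $y_m$ for the costs that a wife and a husband pay in $\mu$, and put $X=\sum_w x_w$ and $Y=\sum_m y_m$. Given $y_{mw}=y$, the rank of $w$ in $m$'s list is $1+\mathrm{Bin}(n-1,y)$, and similarly for women. Apply Bernstein's inequality to all pairs and average using Cauchy–Schwarz. Whp, for all matchings simultaneously,

$$R=Y+O\big(\sqrt{Y\ln n}+\ln n\big),\qquad R'=(1+k/n)X+O\big(\sqrt{X\ln n}+\ln n\big).\tag{1}$$

We also use Knuth's observation [17], in the form given by Pittel [9]. Fix a matching and condition on the costs of its couples. The other pairs then block independently. A woman $w$ blocks with a married man $m$ with probability $x_wy_m$, and with a single man with probability $x_w$.

Finally, we need the following theorem of Wästlund [18]; see [19, Theorem 1] for the bipartite statement.

**Ground-state theorem.** *Give the edges of $K_{n,n}$ independent costs with distribution function $1-e^{-t^2/2}$. The minimum cost of a perfect matching, divided by $\sqrt n$, converges in probability to a constant $\gamma>0$.*

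Numerically $\gamma\approx1.617$ [4, 5]. The proofs use only the existence of the limit.

## 3. Result and Discussion

Put

$$L=\ln(n/k),\qquad s=n/r.$$

Stable matchings have $R\sim n/L$, which corresponds to $s\sim L$. The function $h(\beta)=1-\beta+\beta\ln\beta$ decreases from $1$ to $0$ on $[0,1]$. Let $\varphi:[0,1]\to[0,1]$ be its inverse.

**Theorem 1.** *If $k\ll r$ and $\ln n\ll r\le n/L$, then*

$$B(r)=\big(\varphi(L/s)+o(1)\big)\,ks.$$

*In particular, if also $r\ll n/L$, then $B(r)=(1+o(1))\,kn/r$.*

**Theorem 2.** *If $r\ll k\ll n$ and $\ln^2n\le r\le n/\ln^2n$, then*

$$B(r)=\big(\gamma^2/4+o(1)\big)\,kn/r.$$

**Corollary 3.** *If $k\ll\sqrt n$, then $B_{=}=(1+o(1))\,k\sqrt n$. If $\sqrt n\ll k\ll n$, then $B_{=}=(\gamma/2+o(1))\,k\sqrt n$.*

The formula in Theorem 1 has a simple reading. If the husbands have energy $r$ and few internal blocking pairs, the wives have energy about $s$. A single man is then preferred to the husband by a Poisson number of women with mean $s$. The matchmaker can choose as singles the $k$ men for whom this number is smallest, about $s\varphi(L/s)$. The main point is the lower bound: no rearrangement of the couples does better to leading order.

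### 3.1 Matchings with few blocking pairs

We first need a version of the product law [3] and the exponential law [16] that tolerates a small linear number of blocking pairs. The first-moment method is that of those papers.

**Lemma 4.** *Fix $\varepsilon\in(0,1)$ and $C>0$. There is $\delta>0$ such that whp every matching with at most $\delta n$ internal blocking pairs has the following properties.*

1. *$|XY/n-1|\le\varepsilon$.*
2. *At most $2e^{-C}n$ husbands have $y_m>CY/n$.*
3. *Any set of at most $\delta n$ husbands has total cost at most $\varepsilon Y$.*

*Proof.* Fix a matching, number its couples $1,\dots,n$, and condition on their costs $(x_i,y_i)$. Let $0<\eta<1/2$. We have

$$\sum_i x_iy_i\le\min(X,Y)\le\sqrt{XY}\le\eta XY+1/\eta.$$

By Markov's inequality, the probability of at most $\delta n$ internal blocking pairs is at most

$$\eta^{-\delta n}\prod_{i\ne j}\big(1-(1-\eta)x_iy_j\big)\le\eta^{-\delta n}e^{1/\eta}e^{-(1-2\eta)XY}.\tag{2}$$

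Whp every cost exceeds $n^{-3}$, so we may restrict to $n^{-3}\le Y\le n$. The three properties depend only on $t=XY$ and $\zeta=(y_i/Y)_{i\le n}$. Integrate (2) over the two positive orthants, using

$$\frac{X^{n-1}Y^{n-1}}{(n-1)!^2}\,dX\,dY=\frac{t^{n-1}}{(n-1)!^2}\,dt\,\frac{dY}{Y},$$

and sum over matchings. The expected number of violating matchings is at most

$$e^{o(n)}\,\eta^{-\delta n}(1-2\eta)^{-n}\;\mathbb P\big((t,\zeta)\text{ violates 1, 2 or 3}\big).\tag{3}$$

In this probability, $(1-2\eta)t$ has the Gamma$(n)$ law and $\zeta$ is uniform on the simplex. Thus $\zeta_i=E_i/\sum_jE_j$ for independent standard exponentials $E_i$.

Each violation is exponentially unlikely.

- If $(1+\varepsilon)(1-2\eta)\ge1+\varepsilon/2$, violating 1 requires the Gamma variable to differ from $n$ by at least $\varepsilon n/2$.
- Choose $\varepsilon'\in(0,1)$ with $C\varepsilon'<\ln2$. Violating 2 requires either $\sum E_i<(1-\varepsilon')n$, or more than $2e^{-C}n$ of the $E_i$ to exceed $C(1-\varepsilon')$. The expected number that do so is $e^{C\varepsilon'}e^{-C}n$.
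- If $\delta\le\delta_1$, violating 3 requires either $\sum E_i<n/2$, or some $\lfloor\delta_1n\rfloor$ of the $E_i$ to have sum above $\varepsilon n/2$. The latter has probability at most $\binom n{\lfloor\delta_1n\rfloor}2^{\delta_1n}e^{-\varepsilon n/4}$, which is exponentially small for a small fixed $\delta_1$.

So the probability in (3) is at most $e^{-cn}$, where $c>0$ does not depend on $\eta$ or $\delta$ once these are small. Choosing first $\eta$ and then $\delta$ small makes (3) tend to zero. ∎

### 3.2 Matching for $k\ll r$

Under the hypotheses of Theorem 1, $s\ge L\to\infty$ and $ks=o(n)$. Passing to subsequences, we may assume that $L/s\to\alpha\in[0,1]$. Put $\beta=\varphi(\alpha)$. For fixed $0<\beta'<\sigma$ and $t\to\infty$, the Poisson lower tail is

$$\mathbb P\big(\mathrm{Poi}(\sigma t)\le\beta't\big)=e^{-(I(\sigma,\beta')+o(1))t},\qquad I(\sigma,\beta')=\sigma-\beta'+\beta'\ln(\beta'/\sigma).\tag{4}$$

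Note that $I(1,\beta')=h(\beta')$.

#### (a) Upper bound: interrupting the Gale–Shapley algorithm

Fix $\beta'>\beta$, with $\beta'<1$ if $\alpha>0$. We show that $B(r)\le\beta'ks$ whp.

Choose $\varepsilon\in(0,0.01)$ so small that $\sigma=1+6\varepsilon$ satisfies $\sigma<\beta'$ if $\alpha=0$, and $I(\sigma,\beta')<\alpha$ if $\alpha>0$. Let $q=\mathbb P(\mathrm{Poi}(\sigma s)\le\beta's)$. In the first case $q\to1$. In the second, compare (4) with $k/n=e^{-(\alpha+o(1))s}$. In both cases

$$k/q=o(n).\tag{5}$$

*First stage.* Run the men-proposing algorithm for $T=\lfloor(1-3\varepsilon)nr\rfloor$ proposals, one at a time. If it finishes by then, its outcome is stable with $R\le r$, so $B(r)=0$. Suppose that it does not finish.

Apart from an event of probability $o(1)$, every woman then holds a proposal of cost at most $\varepsilon$. To see this, fix a woman $w$. If she receives fewer than $r/8$ proposals, then at least $T-nr/8\ge nr/2$ proposals are made by men who have not yet approached her. Each of these goes to her with conditional probability at least $1/n$. By Chernoff's bound this event has probability at most $e^{-r/16}$. The probability that her first $\lceil r/8\rceil$ proposals all cost more than $\varepsilon$ is at most $e^{-\varepsilon r/8}$. Since $r\gg\ln n$, we can sum over $w$.

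Let $\mu_0$ be the current matching. It has no internal blocking pairs, because a husband has been rejected by every woman he prefers to his wife. The $k$ free men have made at most $kn=o(T)$ proposals, so $R(\mu_0)=(1-3\varepsilon+o(1))r$. By (1) and Lemma 4, whp

$$Y(\mu_0)=(1-3\varepsilon+o(1))r,\qquad \frac{X(\mu_0)}{1-\varepsilon}\le\sigma s.\tag{6}$$

Condition on all the men's costs and on the women's costs revealed so far. For each man $m$, let $Z_m$ count the women $w$ whom he has not yet approached and for whom $x_{mw}<x_w(\mu_0)$. The $Z_m$ are conditionally independent. A Bernoulli variable with mean $x\le\varepsilon$ is stochastically dominated by $\mathrm{Poi}(x/(1-\varepsilon))$. Hence (6) gives

$$\mathbb P(Z_m\le\beta's)\ge q.$$

*Second stage.* Resume the algorithm with one new rule. The first time a man is free in this stage, *inspect* him by revealing $Z_m$. If $Z_m\le\beta's$, he retires and never proposes again. Otherwise he continues as usual. Stop when every free man has retired or exhausted his list, and call the outcome $\mu_1$.

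Again there are no internal blocking pairs. A man with an exhausted list blocks with nobody. The women's partners only improve, so a retired man is in at most $Z_m$ blocking pairs. Therefore $b(\mu_1)\le\beta'ks$.

It remains to bound the energy. Before a man is inspected, his unrevealed costs play no part in the second stage. Each inspection therefore causes a retirement with conditional probability at least $q$. At most $k$ men can retire, since exactly $k$ men are free at all times. The expected number of inspections is thus at most $k/q$, so by (5) there are whp $o(n)$ of them.

A man who is never inspected keeps his wife. Property 3 of Lemma 4 gives $Y(\mu_1)\le Y(\mu_0)+\varepsilon Y(\mu_1)$. Together with (6) and (1), this shows that $R(\mu_1)\le r$ whp, which proves the upper bound.

When $\alpha=0$, the second stage can be omitted. The sum of $Z_m$ over the $k$ free men is dominated by $\mathrm{Poi}(\sigma ks)$, so already $b(\mu_0)\le\beta'ks$ whp.

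#### (b) Lower bound: absorbing singles

We compare an arbitrary matching with an auxiliary algorithm. Fix a set $K$ of $k$ men and a set $D$ of forbidden pairs. In the *absorbing algorithm*, the women propose in order of preference.

- A man in $K$ accepts and keeps every woman who proposes to him.
- Any other man rejects a woman if their pair lies in $D$. Among his remaining proposers he holds the best.

The algorithm ends with every woman held. Let $u_K$ be the number of women held by men in $K$. The next lemma is an alternating-path argument of the kind used in comparing size and stability [15].

**Lemma 5.** *If the single men of $\mu$ are exactly $K$, then $u_K\le b(\mu)+|\mu\cap D|$.*

*Proof.* Start from a woman $w_0$ held by a man in $K$. Given $w_j$, let $m_j$ be her husband in $\mu$, and let $w_{j+1}$ be the woman held by $m_j$, if there is one. The map $w_j\mapsto w_{j+1}$ is injective, and no starting woman lies in its image. The $u_K$ sequences are therefore finite and disjoint.

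It suffices to show that each sequence contains a woman who belongs to a blocking pair of $\mu$ or whose couple lies in $D$. Suppose that one sequence contains no such woman. The holder of $w_0$ is single in $\mu$, so she prefers $m_0$ to her holder.

Whenever $w_j$ prefers $m_j$ to her holder, she has been rejected by $m_j$. Their pair is not forbidden, so $m_j$ holds a woman $w_{j+1}$ whom he prefers to $w_j$. Since $(m_j,w_{j+1})$ does not block $\mu$, the woman $w_{j+1}$ prefers $m_{j+1}$ to her holder $m_j$. By induction the sequence never ends, a contradiction. ∎

We now choose $D$ so that it forces $u_K$ to be large but barely meets the optimal matching. This is done by truncating the lists of a sparse random sample of men, far out in the tail of their costs.

There is nothing to prove if $\beta=0$. Otherwise fix $0<\beta'<\beta$. Take $\varepsilon>0$ so small that $\beta'<1-3\varepsilon$ and $I(1-3\varepsilon,\beta')>\alpha$. For a constant $C>0$, put

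$$\tau=\frac{(1+\varepsilon)C}{s},\qquad \lambda=16\,e^{(1-2\varepsilon)C}\,\frac{ks}{n}.$$

Both tend to zero. Mark each man with probability $\lambda$, independently of everything else. Let $D$ consist of the pairs $(m,w)$ with $m$ marked and $y_{mw}>\tau$.

**Lemma 6.** *Whp $u_K>\beta'ks$ for every set $K$ of $k$ men.*

*Proof.* Fix $K$. We generate the run by a continuous-time form of Wilson's sampling with repetition [20]. Every man has an independent Poisson clock of rate one, and every ring carries an independent uniform label. When the clock of $m$ rings, the first free woman $w$ in a fixed order proposes to him, and the label serves as $y_{mw}$. If she has proposed to him before, the ring is ignored. Each woman meets the men in uniformly random order, so the run has the correct law. The clocks continue after the run ends.

Consider the time interval $[0,(1-3\varepsilon)s]$. Let $U$ be the number of rings of men in $K$ during this interval. Let $V$ be the number of marked men outside $K$ who have no ring with label at most $\tau$ during it. We claim that

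$$u_K\ge\min(U,V).$$

A free woman has never proposed to a man in $K$. So if the run lasts through the interval, each of the $U$ rings absorbs a woman. If the run ends earlier, the $n$ men outside $K$ hold $n-u_K$ women, so exactly $u_K$ of them hold nobody. These include all the men counted by $V$. This proves the claim.

Now $U\sim\mathrm{Poi}((1-3\varepsilon)ks)$, while $V$ is binomial with mean

$$n\lambda\,e^{-(1+\varepsilon)(1-3\varepsilon)C}\ge16ks.$$

By (4) and Chernoff's bound,

$$\mathbb P(u_K\le\beta'ks)\le e^{-(I(1-3\varepsilon,\beta')+o(1))ks}+e^{-2ks}.$$

The number of sets $K$ is at most $(e(n+k)/k)^k=e^{(\alpha+o(1))ks}$. Since $\alpha<I(1-3\varepsilon,\beta')$, $\alpha\le1$ and $ks\to\infty$, the union bound completes the proof. ∎

Let $\mu$ attain $B(r)$, chosen by a rule that does not look at the marks. By part (a), whp $\mu$ exists and $b(\mu)\le2ks=o(n)$. By (1), $Y(\mu)\le(1+\varepsilon)r$, so $CY(\mu)/n\le\tau$. Property 2 of Lemma 4 then shows that at most $2e^{-C}n$ husbands pay more than $\tau$. On this event, conditionally on all the costs,

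$$\mathbb E\,|\mu\cap D|\le2\lambda e^{-C}n=32\,e^{-2\varepsilon C}ks.$$

Lemmas 5 and 6 and Markov's inequality give

$$\limsup_{n\to\infty}\,\mathbb P\big(B(r)<(\beta'-\varepsilon)ks\big)\le32\,e^{-2\varepsilon C}/\varepsilon.$$

The left side does not depend on $C$, so it is zero. Since $\varepsilon$ can be arbitrarily small and $\beta'$ arbitrarily close to $\beta$, Theorem 1 follows. ∎

### 3.3 Matching for $k\gg r$

Now $ks\gg n$, so $O(n)$ internal blocking pairs are negligible. The matchmaker can give up stability among the couples and use a ground state.

#### (a) The ground-state energy

**Lemma 7.** *Let $a=a_n>0$ satisfy $\min(a,1/a)\ge c\ln^2n/\sqrt n$ for a constant $c>0$. Then*

$$\min_\mu\,(aX+Y/a)=(\gamma+o(1))\sqrt n.$$

*Moreover, the minimizer has $aX=(\gamma/2+o(1))\sqrt n$ and $Y/a=(\gamma/2+o(1))\sqrt n$.*

*Proof.* We begin with a square market of size $n$. Suppose its pair costs $d$ are independent and nonnegative, with a continuous distribution function $F$ equal to $t^2/2$ for $0\le t\le t_0$, where $t_0\gg\ln^{3/2}n/\sqrt n$. Define $d'$ by $F(d)=1-e^{-d'^2/2}$. The ground-state theorem applies to $d'$. We transfer it to $d$ by a standard expansion argument, as in [21].

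Call a pair *cheap* if $F(d)\le p=12\ln n/n$. Both costs of a cheap pair are $O(\sqrt{\ln n/n})$. Whp every set of $j\le n/3$ people on one side has at least $2j$ cheap neighbours, because the failure probability is at most

$$2\sum_{1\le j\le n/3}n^{3j}(1-p)^{j(n-2j)}\le2\sum_{j\ge1}n^{-j}.$$

Take an optimal perfect matching for either cost. Draw an arc from couple $i$ to couple $j$ if woman $i$ and man $j$ form a cheap pair. By expansion, walks of length $\lceil\log_2n\rceil$ from any couple reach more than $n/2$ couples, both forwards and backwards. Every couple therefore lies on a directed cycle of length $O(\ln n)$. Rematching along this cycle cannot lower the total cost, so the couple's cost is $O(\ln^{3/2}n/\sqrt n)$.

On pairs of such cost, $d/d'\to1$ uniformly. Hence the optimum for $d$ is also $(\gamma+o(1))\sqrt n$.

Now take $d=ax_{mw}+y_{mw}/a$. Its distribution function satisfies $F(t)\le t^2/2$, with equality for $t\le\min(a,1/a)$. Using only the first $n$ men gives the required upper bound.

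For the lower bound, replace $d$ by $d''=\sqrt{2F(d)}\le d$. This cost has the fixed distribution function $t^2/2$ on $[0,\sqrt2]$. Take a $d''$-optimal matching, add $k$ new women with fresh costs of this law, and marry them optimally to the $k$ singles. By the square case, the added cost is $O(\sqrt k)$ in probability, hence $o(\sqrt n)$. The result is a perfect matching in a square market of size $n+k$, so it costs at least $(\gamma-o(1))\sqrt n$. This proves the first assertion.

For the minimizer, put $P=aX/\sqrt n$ and $Q=Y/(a\sqrt n)$. Then $P+Q=\gamma+o(1)$. For each fixed $t>0$, the first assertion with $ta$ in place of $a$ gives $tP+Q/t\ge\gamma-o(1)$. Subtracting,

$$(t-1)(P-Q/t)\ge-o(1).$$

Taking $t$ close to $1$ from each side gives $P-Q\to0$. ∎

#### (b) The number of blocking pairs

**Lemma 8.** *Fix $z\in(0,1)$, let $rs=n$, and put $H=rX+sY$. Whp every matching satisfies*

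$$(1-z)kX-H/z\;\le\;b(\mu)\;\le\;(1+z)(kX+XY)+H/z.$$

*Proof.* Given the costs of the couples, $b$ is a sum of independent indicators whose mean $\nu$ lies between $kX$ and $kX+XY$. For either sign, therefore,

$$\mathbb E\exp\big(\pm zb-(e^{\pm z}-1)\nu-H\big)\le\mathbb E\,e^{-H}\le(rs)^{-n}=n^{-n}.$$

The sum over all $n!\,e^{o(n)}$ matchings tends to zero. So whp both exponents are negative for every matching. It remains to use $e^z-1\le z(1+z)$ and $1-e^{-z}\ge z(1-z)$. ∎

*Proof of Theorem 2.* Take $a=2r/(\gamma\sqrt n)$. Lemma 7 applies because $r,s\ge\ln^2n$. By (1), every matching with $R\le r$ has $Y\le(1+o(1))r$. Lemma 7 then gives $X\ge(\gamma^2/4-o(1))s$. Since $r=o(k)$ and $sY=O(n)=o(ks)$, Lemma 8 yields

$$b(\mu)\ge\big((1-z)k-r/z\big)X-sY/z\ge\big((1-z)\gamma^2/4-o(1)\big)ks.$$

Conversely, take the minimizer in Lemma 7 for $a=2(1-\varepsilon)r/(\gamma\sqrt n)$. It has

$$Y=(1-\varepsilon+o(1))r,\qquad X=\frac{\gamma^2/4+o(1)}{1-\varepsilon}\,s.$$

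Thus $R\le r$ whp. Both $XY$ and $H$ are $O(n)=o(ks)$, so Lemma 8 gives $b(\mu)\le(1+z+o(1))kX$. Let $z$ and $\varepsilon$ tend to zero. ∎

### 3.4 Equal energies for the two sides

*Proof of Corollary 3.* By (1), uniformly over matchings, $R\le R'$ implies

$$Y\le(1+o(1))X+o(\sqrt n).\tag{7}$$

First let $k\ll\sqrt n$. By Theorem 1, a matching attaining $B((1-\varepsilon)\sqrt n)$ has $(1+o(1))k\sqrt n/(1-\varepsilon)=o(n)$ blocking pairs. By Lemma 4 it has $XY=(1+o(1))n$, so (1) gives $R'>\sqrt n>R$. This proves the upper bound.

A matching attaining $B_=$ therefore has $o(n)$ blocking pairs, and so it too has $XY=(1+o(1))n$. With (7) and (1), this gives $R\le(1+\varepsilon)\sqrt n$. Hence $B_=\ge B((1+\varepsilon)\sqrt n)$, and Theorem 1 gives the lower bound.

Now let $\sqrt n\ll k\ll n$. Lemma 7 with $a=1$, together with (7), shows that every matching with $R\le R'$ has $X\ge(\gamma/2-o(1))\sqrt n$ and $Y=O(X)$. Apply Lemma 8 with $r=s=\sqrt n$. Then $H=o(kX)$, so $b\ge(1-z-o(1))kX$.

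For the upper bound, take the minimizer in Lemma 7 for $a=1-\varepsilon$. It has $R<R'$ whp, and Lemma 8 gives

$$b\le\frac{(1+z)\gamma/2+o(1)}{1-\varepsilon}\,k\sqrt n.$$

Let $z$ and $\varepsilon$ tend to zero. ∎

### 3.5 Numerical values

Suppose that the matchmaker wants to divide the husbands' stable energy by a fixed factor $t>1$, so that $r=n/(tL)$. Theorem 1 applies for every $k=o(n)$ and gives

$$B(r)=\big(t\varphi(1/t)+o(1)\big)\,k\ln(n/k).$$

| Factor $t$ | 1.25 | 2 | 4 | 10 |
|---|---|---|---|---|
| Coefficient $t\varphi(1/t)$ | 0.063 | 0.37 | 1.53 | 5.9 |

The coefficient is positive for every $t>1$. The bound $R\ge(1-o(1))n/L$, known for stable matchings [8, 9], therefore holds whp for all matchings with $o(k\ln(n/k))$ blocking pairs. This tolerance is best possible, since any fixed positive multiple of $k\ln(n/k)$ permits a constant-factor improvement.

With one extra man, halving the husbands' energy takes about $0.37\ln n$ blocking pairs, and equalizing the two sides takes about $\sqrt n$. In the regime of Theorem 2, the constants are $\gamma^2/4\approx0.654$ for $B(r)$ and $\gamma/2\approx0.81$ for $B_=$.

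## 4. Conclusion

We have determined, in two regimes with $k=o(n)$, how many blocking pairs are needed to reduce the short-side advantage. When the surplus $k$ is small compared with the target energy $r$, an asymptotically optimal policy keeps the couples mutually stable. It interrupts the Gale–Shapley algorithm and leaves single the men who would attract the fewest wives. When $k$ is large compared with $r$, an asymptotically optimal policy uses a weighted ground state and accepts blocking pairs among the couples. For equal treatment of the two sides, the change occurs at $k$ of order $\sqrt n$.

The theorems do not cover the crossover, where $k$ and $r$ have the same order, or a surplus proportional to $n$. They also leave out targets as small as $r=O(\ln n)$. These cases remain open.
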